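# Optimal Attenuation for the Helmholtz Cloaking Problem in a Shell at Large Wave Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of distributing a material of contrast $q\in(0,1]$ in a spherical shell so that a plane wave with wave number $k$ becomes as small as possible in an enclosed concentric ball. The state solves the scalar Helmholtz equation with the Sommerfeld radiation condition in two or three dimensions, and no minimum feature size is imposed. Let $e^{-\mathcal A}$ be the infimum of the relative $L^2$ amplitude in the ball over all binary designs. If $qk$ is small, then $\mathcal A=O(qk)$. If $qk\to\infty$ and $q\sqrt k\to0$, we show that $\mathcal A/k$ converges to an explicit positive constant, which depends neither on the contrast nor on the inner radius of the shell. In three dimensions, $\mathcal A$ has the exact order $k+(qk^2)^{2/3}$ whenever $qk$ is large. At fixed contrast, the optimal objective value is therefore $\exp(-\Theta(k^{4/3}))$. In two dimensions and for large $qk$, the order of $\mathcal A$ lies between $k$ and $k\sqrt{\log k}$.

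## 1 Introduction

In the cloaking problem studied here, one places material in a design region $D_s$ so that the total field caused by a given incident wave is small in a protected region $D_o$. Haslinger and Mäkinen [8] treat this task by topology optimization. Leyffer, Manns, and Winckler [12] treat it as an integer optimal control problem. They prove, for small wave numbers, that sum-up rounding closes the gap to the continuous relaxation. Their computed objective values decrease to about $10^{-6}$, and they suggest that the field might be removed from $D_o$ entirely. Unique continuation excludes an exact zero, but it does not say how close to zero a design can come.

We study this question at large wave numbers for a plane wave, the Sommerfeld radiation condition, a ball $D_o$ of radius $\rho$, and a concentric shell $D_s$ of outer radius $R$. Let $\mathcal A$ be the logarithm of the best attainable amplitude reduction, and set

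$$\Gamma(R,\rho):=\int_\rho^R\sqrt{R^2/r^2-1}\,\mathrm dr=R\operatorname{arcosh}(R/\rho)-\sqrt{R^2-\rho^2}.$$

We find three regimes.

| Contrast | Optimal attenuation | Dimension |
|---|---|---|
| $q\ll k^{-1}$ | $\mathcal A\to0$ | $2,3$ |
| $k^{-1}\ll q\ll k^{-1/2}$ | $\mathcal A\sim\Gamma(R,\rho)\,k$ | $2,3$ |
| $k^{-1/2}\le q\le1$ | $\mathcal A\asymp q^{2/3}k^{4/3}$ | $3$ |

A Bragg mirror of contrast $q$ and fixed thickness has attenuation of order $qk$. An optimal cloak already reaches order $k$ when $qk$ exceeds a constant.

Earlier work on the limits of lossless designs includes numerical duality bounds [17] and low-index media built from many overlapping gratings [14]. We are not aware of earlier asymptotics for the optimal value considered here.

The closest analytical results concern the Landis conjecture. The exponent $4/3$ and the Carleman argument behind it go back to Meshkov [15], whose example has a complex potential; see also [3]. Frank and Ivanisvili [6] recently obtained decay $\exp(-c|x|^{4/3})$ with a real bounded potential in dimensions three and higher. In the plane, such decay is excluded by Logunov, Malinnikova, Nadirashvili, and Nazarov [13]; see [11] for the logarithmic loss in planar vanishing order estimates.

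One rapidly decaying solution does not provide a cloak. Here the incident wave is prescribed, and the real and imaginary parts of the field must both become small under the same real coefficient. This coupling imposes conservation of the energy flux. Our main tool corrects an approximate pair of real solutions whose flux is approximately conserved. As in Corvino's gluing method [5], we solve an underdetermined linearized equation by duality. We also use a weak grating in the manner of coupled-wave theory [10].

### 1.1 Structure of the Paper

Section 2 collects estimates for the state equation. Section 3 states the design problem and the main theorem and proves the bounds that hold for all designs. Section 4 develops the correction method, and Section 5 uses it to construct the cloaks. Section 6 lists what remains open.

### 1.2 Notation

We write $r=|x|$, $B_s=\{r<s\}$, and $A(s,t)=\{s<r<t\}$. The norm of $L^2(E)$ is $\|\cdot\|_E$. Dot products are bilinear, also for complex vectors. For pairs, $\mathbf a\wedge\mathbf b=a_1b_2-a_2b_1$ and $\mathbf a^\perp=(a_2,-a_1)$. The divergence of a matrix field is taken row by row. The $Y_j$ form an orthonormal basis of spherical harmonics, and $\nu_j=\deg Y_j+(d-2)/2$. Cutoffs are smooth with values in $[0,1]$. Positive constants $c,C$ may depend on the geometry and on fixed auxiliary choices, but not on $k$, $q$, or the design.

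## 2 State Equation

The following setting is used throughout.

**Assumption 2.1 (Geometry and data).** *Let $d\in\{2,3\}$ and $0<\rho\le R_0<R$. We set $D_o=B_\rho$, $D_s=A(R_0,R)$, and $u_0=e^{ikx_1}$ with $k\ge1$. The contrast $q\in(0,1]$ is constant.*

Let $V$ be real, bounded, and zero outside $B_R$, and put $P_V=\Delta+k^2+V$. For compactly supported $f\in L^2$, the equation $P_Vy=f$ has a unique outgoing solution $y=\mathcal R_Vf$; see [4, Chap. 8]. The total field is $U_V=u_0-\mathcal R_V(Vu_0)$.

If $|V|\le k^2$ and $E'\Subset E$ are fixed, interior elliptic estimates at scale $1/k$ give

$$\begin{aligned}\|y\|_{H^1(E')}&\le C\big(k\|y\|_E+\|P_Vy\|_E\big),\\ \|y\|_{C^1(E')}&\le Ck^3\big(\|y\|_E+\|P_Vy\|_{L^\infty(E)}\big).\end{aligned}\tag{2.1}$$

**Proposition 2.2 ([7, Theorem 2.5 and Remark 2.15]).** *Let $N$ be positive and Lipschitz, with $N=1$ outside $B_R$ and $N+x\cdot\nabla N\ge1/2$. There are $c,C$, depending only on $R$, such that $|V-k^2(N-1)|\le ck$ implies that $\mathcal R_V$ has norm at most $C/k$ on $L^2(B_{4R})$.* ■

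For general $V$, a crude bound suffices. Much sharper bounds are known [9, 16]. We include a proof because we need uniformity in $V$.

**Lemma 2.3.** *If $k$ is large and $|V|\le k^2$, then $\mathcal R_V$ has norm at most $e^{k^4}$ on $L^2(B_R)$.*

*Proof.* Let $y=\mathcal R_Vf$. For $z\in H^2_0(B_{5R})$, the Poincaré inequality applied to the antisymmetric part of $e^{hx_1}\Delta e^{-hx_1}$ gives $h\|e^{hx_1}z\|\le C\|e^{hx_1}\Delta z\|$. We take $h=Ck^2$ and let $z$ be a cutoff of $y$. With (2.1), this yields

$$\|y\|_{H^1(B_R)}\le e^{Ck^2}\big(\|f\|+\|y\|_{A(2R,5R)}\big).$$

For $r\ge R$, expand $y=r^{1-d/2}\sum_jc_jH^{(1)}_{\nu_j}(kr)Y_j$. Green's formula gives $\sum|c_j|^2\le C\|f\|\|y\|_{B_R}$. For $\nu\le k^3$, the three-term recurrence gives $|H_\nu^{(1)}(kr)|\le k^{Ck^3}$. Moreover, $H^{(1)}_\nu(z)=C_\nu z^{-\nu}(1+o(1))$ as $\nu\to\infty$ and $z^2/\nu\to0$, which covers $\nu>k^3$. Hence

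$$\|y\|_{A(2R,5R)}\le k^{Ck^3}\big(\|f\|\|y\|_{B_R}\big)^{1/2}+C2^{-k^3}\|y\|_{H^1(B_R)}.$$

Combining the two estimates and absorbing gives $\|y\|_{B_R}\le k^{Ck^3}\|f\|$. □

**Lemma 2.4.** *Fix $R<r_1<r_2<r_3$ with $r_2\le2R$. Then $1+\|U_V\|_{A(r_1,r_3)}\le C\|U_V\|_{A(r_1,r_2)}$, uniformly in $V$.*

*Proof.* Take a cutoff $\chi$ that equals one near $\overline B_{r_1}$ and is supported in $B_{r_2}$. Since $(1-\chi)U_V-u_0$ is outgoing, we have $u_0=\mathcal R_0[\Delta,\chi]U_V$ in $B_R$. Proposition 2.2 and (2.1) give $1\le C\|U_V\|_{A(r_1,r_2)}$.

By Nicholson's formula [18, §13.73], $|H^{(1)}_\nu|$ decreases on $(0,\infty)$. The mean of $|U_V-u_0|^2$ over $\partial B_r$ is therefore nonincreasing for $r\ge R$. This proves the remaining bound. □

## 3 Optimal Design of Cloaks

A design $w$ is a measurable function that vanishes outside $D_s$. Its total field $U$ solves $\Delta U+k^2(1+qw)U=0$, and its objective value is $J(w)=\frac12\|U\|_{D_o}^2$. The integer problem and its relaxation are

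$$\inf J(w)\quad\text{s.t.}\quad w(x)\in\{0,1\}\text{ a.e. in }D_s,\tag{P}$$

$$\min J(w)\quad\text{s.t.}\quad w(x)\in[0,1]\text{ a.e. in }D_s.\tag{R}$$

The equality of their values is the subject of [12, Theorem 4.6]. A standard compactness argument gives it for every $k$.

**Lemma 3.1.** *The functional $J$ is weak\* continuous on the feasible set of* (R). *Problems* (P) *and* (R) *have the same value $J^*$, and $J^*>0$.*

*Proof.* Let $w_n\rightharpoonup^*w$. The fields satisfy $U_n=u_0-qk^2\mathcal R_0(w_nU_n)$, and $\mathcal R_0$ is compact on $L^2(B_R)$. If they were unbounded, a normalized subsequence would converge strongly to a nonzero outgoing solution of the homogeneous equation for $w$. This contradicts uniqueness. Thus they are bounded, and the same argument shows that they converge to the field of $w$.

The feasible set of (R) is weak\* compact, and the binary designs are dense in it. The minimum is positive by unique continuation. □

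We define the *optimal attenuation* by

$$\mathcal A=\mathcal A(k,q):=\tfrac12\log\big(J(0)/J^*\big)\ge0$$

and abbreviate $\Gamma=\Gamma(R,\rho)$.

**Theorem 3.2.** *Let Assumption 2.1 hold. There is $C>0$, and for every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$, such that the following statements hold.*

1. *If $qk\le1/C$, then $\mathcal A\le Cqk$.*
2. *If $k\ge C_\varepsilon$, then $\mathcal A\le(\Gamma+\varepsilon)k+C_\varepsilon(qk^2)^{2/3}$.*
3. *If $d=2$ and $k\ge C$, then $\mathcal A\le Ck\sqrt{\log k}$.*
4. *If $qk\ge C_\varepsilon$, then $\mathcal A\ge(\Gamma-\varepsilon)k$.*
5. *If $d=3$ and $qk\ge C_\varepsilon$, then $\mathcal A\ge(\Gamma-\varepsilon)k+c_\varepsilon(qk^2)^{2/3}$.*

Since $(qk^2)^{2/3}=k(q\sqrt k)^{2/3}$, the table in Section 1 follows. Parts 4 and 5 are the main contribution and are proved in Section 5.

*Proof of parts 1–3.* Let $U$ be the field of a feasible design.

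*Part 1.* Proposition 2.2 with $N=1$ gives $\|U-u_0\|_{D_o}\le Cqk$ for small $qk$, and the claim follows.

*Part 2.* Fix a small $\delta>0$. Put $R_*=R+7\delta$ and $\gamma(r)=\int_\rho^r\sqrt{R_*^2-s^2}\,\mathrm ds/s$. For large $h\ge(1+\delta)k$ and $y\in H_0^2(A(\rho-3\delta,R+5\delta))$, we claim that

$$h^{3/2}\|e^{-h\gamma}y\|\le C_\delta\|e^{-h\gamma}(\Delta+k^2)y\|.\tag{3.1}$$

It suffices to consider $y=r^{1-d/2}e^{h\gamma}z(t)Y_j$ with $t=\log r$. Then $r^2(\Delta+k^2)$ acts on $z$ as $S+T$, where

$$S=\partial_t^2+b^2+k^2r^2-\nu_j^2,\qquad T=2b\partial_t+b',\qquad b=h\sqrt{R_*^2-r^2},$$

and primes denote $t$-derivatives. The operator $S$ is symmetric, $T$ is antisymmetric, and $b'<0$. Therefore

$$\|(S+T)z\|^2\ge([S,T]z,z)=\int\Big(-4b'|z'|^2+\big(4b(h^2-k^2)r^2+b'''\big)|z|^2\Big)\mathrm dt\ge c_\delta h^3\|z\|^2.$$

This proves (3.1).

Choose $h=(1+\delta)k+C'_\delta(qk^2)^{2/3}$ with $C'_\delta$ so large that (3.1) absorbs the term $qk^2w$. Apply it to $\chi U$, where $\chi=1$ on $A(\rho-2\delta,R+4\delta)$. With $E=A(R+\delta,R+2\delta)$, estimate (2.1) and Lemma 2.4 give

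$$e^{-h\gamma(R+2\delta)}\|U\|_E\le C_\delta\big(e^{-h\gamma(\rho-3\delta)}\|U\|_{D_o}+e^{-h\gamma(R+4\delta)}\|U\|_E\big).$$

The last term is absorbed for large $k$, and $\|U\|_E\ge c_\delta$. Since $\gamma(R+2\delta)-\gamma(\rho-3\delta)\to\Gamma$ as $\delta\to0$, the claim follows.

*Part 3.* We use the following result [13, Corollary 2.3]. Let $y$ be a real solution of $\Delta y+Wy=0$ in the unit disc, with $W$ real, $|W|\le M$, and $M>4$. If $\sup_{B_1}|y|\le e^K\sup_{B_{1/2}}|y|$, then

$$\sup_{B_s}|y|\ge s^{C(\sqrt{M\log M}+K)}\sup_{B_1}|y|\qquad\text{for }s\le1/4.$$

Lemma 2.4 and (2.1) give $\sup_{B_{2R}}|U|\ge c$ and $\sup_{B_{4R}}|U|\le Ck^3\sup_{B_{2R}}|U|$. Rescale $B_{4R}$ to the unit disc, and apply the result to whichever of $\operatorname{Re}U$ and $\operatorname{Im}U$ has the larger supremum on $B_{2R}$. We obtain $\sup_{B_{\rho/2}}|U|\ge e^{-Ck\sqrt{\log k}}$, and (2.1) converts this into an $L^2$ bound. □

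## 4 Correcting Approximate Fields

We regard a complex field as a pair of real functions. We first introduce a nondegeneracy condition for pairs and verify it for sums of exponentials. Next, we solve the linearized design equation at the scale of one wavelength. Then we assemble the local solutions in an iteration.

### 4.1 Flexible Pairs

Let $\sigma\in[0,1]$, and let $\mathbf y=(y_1,y_2)$ be a pair of complex solutions of $(\Delta+\sigma)y=0$ on $\mathbb R^d$. Where $y_1y_2\ne0$, define

$$L=\Delta+2\nabla\log y_2\cdot\nabla,\qquad X=\nabla\log(y_1/y_2)\cdot\nabla.$$

With $\operatorname{ad}_XL=[X,L]$, consider the operators

$$X,\quad\partial_1\circ X,\dots,\partial_d\circ X,\quad\operatorname{ad}_XL,\dots,\operatorname{ad}_X^6L.\tag{4.1}$$

Freezing their coefficients at a point gives elements of $\mathcal D=\operatorname{span}_{\mathbb C}\{\partial_i,\partial_i\partial_j\}$.

**Definition 4.1.** *The pair $\mathbf y$ is* flexible *if, for some $M\in GL_2(\mathbb C)$, the operators* (4.1) *formed with $M\mathbf y$ span $\mathcal D$ at some point.*

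After multiplication by a power of $y_1y_2$, the relevant minors are polynomials in finitely many derivatives of $\mathbf y$. Flexibility is therefore an open condition, and its failure is described by polynomial identities. By analyticity, the point can be chosen in $B_1$.

**Lemma 4.2.** *Let*

$$y_1=e^{\zeta\cdot x}\Big(1+\varepsilon\sum_{1\le j\le m}e^{\beta_j\cdot x}\Big),\qquad y_2=e^{\zeta'\cdot x}\Big(1+\varepsilon\sum_{m<j\le6}e^{\beta_j\cdot x}\Big),$$

*where all eight exponentials in the expanded sums solve $(\Delta+\sigma)y=0$. Put $\delta=\zeta-\zeta'$, and assume that the six numbers $\delta\cdot\beta_j$ are distinct. Then $\mathbf y$ is flexible for small $\varepsilon\ne0$ in each of the following cases.*

(A) *We have $m=6$ and $\delta\cdot\delta\ne0$, and the matrices $\beta_j\otimes\beta_j$ span the symmetric matrices.*

(B) *We have $d=m=3$. For some real unit vector $\mathbf n$, the $\beta_j$ are pairwise nonparallel vectors in $i\mathbf n^\perp$, and both the normal and the tangential part of $\delta$ are nonzero.*

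*Proof.* Upper signs refer to $j\le m$ and lower signs to $j>m$. With $Z_j=e^{\beta_j\cdot x}\beta_j\cdot\nabla$, we have

$$X=\delta\cdot\nabla+\varepsilon\sum_j\pm Z_j+O(\varepsilon^2),\qquad L=\Delta+2\zeta'\cdot\nabla+2\varepsilon\sum_{j>m}Z_j+O(\varepsilon^2).$$

Moreover, $\beta_j\cdot\beta_j$ equals $-2\zeta\cdot\beta_j$ for $j\le m$ and $-2\zeta'\cdot\beta_j$ for $j>m$. It follows that

$$\operatorname{ad}_X^nL=2\varepsilon\sum_j\mp(\delta\cdot\beta_j)^{n-1}e^{\beta_j\cdot x}M_j+O(\varepsilon^2),\qquad M_j=(\beta_j\cdot\nabla\mp\delta\cdot\beta_j)\,\beta_j\cdot\nabla.$$

By the Vandermonde determinant, it suffices to show that $\delta\cdot\nabla$, the operators $\partial_i\,\delta\cdot\nabla$, and the $M_j$ span $\mathcal D$. Suppose that they annihilate a jet with gradient $p$ and Hessian $H$. Then

$$\delta\cdot p=0,\qquad H\delta=0,\qquad\beta_j\cdot H\beta_j=\pm(\delta\cdot\beta_j)(p\cdot\beta_j).$$

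In case (A), $H=\operatorname{sym}(\delta\otimes p)$. Thus $0=2H\delta=(\delta\cdot\delta)p$, and $p$ and $H$ vanish.

In case (B), the tangential block of $H$ equals both $\operatorname{sym}(\delta_T\otimes p_T)$ and its negative, where $T$ denotes tangential parts. Hence this block and $p_T$ vanish. Since $\delta\cdot\mathbf n\neq0$, the first two equations then give $p=0$ and $H=0$. □

The next lemma allows us to disregard additional waves, whatever their amplitudes.

**Lemma 4.3.** *Let $D(x)=\operatorname{diag}(e^{s\mathbf n\cdot x},e^{t\mathbf n\cdot x})$ with $s,t\in\mathbb R$, and let*

$$\mathbf y=D(x)\operatorname{Re}\sum_j\mathbf c_je^{i\xi_j\cdot x}$$

*be a finite sum with $\mathbf c_j\in\mathbb C^2$ and rationally independent $\xi_j\in\mathbb R^d$. Assume that the terms $D\mathbf c_je^{i\xi_j\cdot x}$ and $D\overline{\mathbf c}_je^{-i\xi_j\cdot x}$ solve the equation. If some linear combination that uses at most one of these two terms for each $j$ is flexible, then $\mathbf y$ is flexible.*

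*Proof.* Suppose that $\mathbf y$ is not flexible. Then neither is $D(x_0)^{-1}\mathbf y(\cdot+x_0)$ for any $x_0$. By Kronecker's theorem, the pair

$$D(x)\sum_j\big(z_j\mathbf c_je^{i\xi_j\cdot x}+z_j^{-1}\overline{\mathbf c}_je^{-i\xi_j\cdot x}\big)$$

is not flexible for a dense set of $z$ in the unit torus. The identities expressing this are Laurent polynomials in $z$, so they hold for all nonzero complex $z_j$.

For each selected term, set its factor $z_j^{\pm1}$ equal to $T$ times the desired coefficient. Set the other $z_j$ equal to one. Dividing by $T$ and letting $T\to\infty$ shows that the selected combination is not flexible, a contradiction. □

### 4.2 The Linearized Equation

Let $\mathcal K\subset[0,1]\times C(\overline B_3;\mathbb R^2)$ be a compact set of elements $(\sigma,\mathbf y_*)$ with $\mathbf y_*$ real and flexible.

**Lemma 4.4.** *There are $\varepsilon_0,C>0$ with the following property. Let $(\sigma,\mathbf y_*)\in\mathcal K$, and let $\mathbf y$ be a real solution of $(\Delta+\sigma)\mathbf y=0$ on $B_3$ with $|\mathbf y-\mathbf y_*|\le\varepsilon_0$. For every $\mathbf f\in L^\infty(B_1;\mathbb R^2)$ with $\int\mathbf y\wedge\mathbf f=0$, there are real $\mathbf h\in C^1\cap H^2$ and $W\in L^\infty$, supported in $\overline B_2$, such that*

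$$(\Delta+\sigma)\mathbf h+W\mathbf y=\mathbf f,\qquad\|\mathbf h\|_{C^1}+\|W\|_\infty\le C\|\mathbf f\|_\infty.$$

*Proof.* We first show that every pair $\mathbf p$ of solutions near $\overline B_2$ satisfies

$$\inf_{\lambda\in\mathbb C}\sup_{B_1}|\mathbf p-\lambda\mathbf y^\perp|\le C\|F\|_{L^1(B_2)},\qquad F:=\mathbf p\cdot\mathbf y.\tag{4.2}$$

By compactness, we may work near one element of $\mathcal K$. Replacing $(\mathbf y,\mathbf p)$ by $(M\mathbf y,M^{-T}\mathbf p)$, we may assume that a fixed subfamily of (4.1) is a basis of $\mathcal D$ at a fixed $x_0\in B_1$. Subtracting a multiple of $\mathbf y^\perp$, we may also assume that $p_1(x_0)=0$.

Put $g=p_1/y_2$. Then $p_2=F/y_2-gy_1$, and the equations for $\mathbf p$ become

$$Lg=0,\qquad Xg=(2y_1)^{-1}(\Delta+\sigma)(F/y_2).$$

Each operator in (4.1), applied to $g$, is thus a differential expression in $F$. Cramer's rule gives

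$$E\,\nabla g=\sum_{|\alpha|\le C}c_\alpha\partial^\alpha F.\tag{4.3}$$

Here $E$ and $c_\alpha$ are polynomials in $\sigma$ and the derivatives of $\mathbf y$, the polynomial $E$ contains the factor $y_1y_2$, and $|E(x_0)|\ge c$.

Let $\mathcal N(s)=\sup_{B_s}|\mathbf p|$ and $1\le s<s+\delta\le2$. By interior analyticity, $\mathbf y$ extends boundedly and holomorphically to a fixed complex neighborhood of $\overline B_2$. Likewise, $\mathbf p$ extends to the complex $c\delta$-neighborhood of $B_s$, with bound $C\mathcal N(s+\delta)$. The two-constants theorem and Cauchy's estimates bound the derivatives of $F$ in (4.3), on a smaller such neighborhood, by

$$\mathcal E=C\delta^{-C}\|F\|_{L^1(B_2)}^\vartheta\,\mathcal N(s+\delta)^{1-\vartheta},$$

where $\vartheta\in(0,1)$ is fixed.

Given $x\in B_s$, write $x=x_0+le$ with $l\ge0$ and a real unit vector $e$. Restrict all functions to the complex line $z\mapsto x_0+ze$. Jensen's formula and Harnack's inequality give $|E(z)|\ge c\prod_i|z-z_i|$ on a fixed neighborhood of $[0,l]$, with boundedly many $z_i$. We can therefore choose $\varrho\asymp\delta$ such that $|E|\ge c\delta^C$ on the contour $\{\operatorname{dist}(z,[0,l])=\varrho\}$ and on the segment $[-\varrho,0]$.

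Integrate (4.3) along this segment and contour, starting from $g(x_0)=0$. This bounds $g$, and hence $\mathbf p$, by $C\delta^{-C}\mathcal E$ on the contour. The maximum principle gives the same bound at $x$. Consequently,

$$\mathcal N(s)\le C\delta^{-C}\|F\|_{L^1(B_2)}^\vartheta\,\mathcal N(s+\delta)^{1-\vartheta}.$$

We iterate over the radii $2-2^{-j}$. Since $\sum_jj(1-\vartheta)^j$ and $\mathcal N(2)$ are finite, (4.2) follows.

By (4.2) and the hypothesis on $\mathbf f$, the map $\mathbf p\cdot\mathbf y\mapsto\int\mathbf p\cdot\mathbf f$, for real $\mathbf p$, is a bounded functional on a subspace of $L^1(B_2)$. The Hahn–Banach theorem represents it by a real $W$ with $\|W\|_\infty\le C\|\mathbf f\|_\infty$.

Set $\mathbf h=\Phi_\sigma*(\mathbf f-W\mathbf y)$, where the $\Phi_\sigma$ are real fundamental solutions, uniformly bounded in $W^{1,1}(B_4)$. The source is orthogonal to all solutions near $\overline B_2$, so $\mathbf h$ vanishes outside $\overline B_2$. The $C^1$ bound follows from the convolution formula. □

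### 4.3 The Correction Iteration

Fix an open shell $\Omega$ and a closed shell $\Omega_0\subset\Omega$, and let $\kappa\in[k,2k]$. We use a local frequency $\Lambda$, amplitudes $m_1,m_2$, and an error level $\eta$. These are positive functions on $\mathbb R^d$ that may depend on $k$ and satisfy

$$\begin{gathered}\kappa\le\Lambda\le k^2,\qquad m_i\le1,\qquad k^{-1}\le\eta\le k^{-1/4},\\|\nabla\log m_i|\le\Lambda,\qquad|\nabla\log\Lambda|+|\nabla\log\eta|\le C\sqrt k.\end{gathered}\tag{4.4}$$

We write $|\mathbf a|_m=|a_1|/m_1+|a_2|/m_2$. The *blow-up* of a pair $\mathbf v$ at $x$ has the components $y\mapsto v_i(x+y/\Lambda(x))/m_i(x)$.

We also use the following property of Bogovskii's operator [2]. A bounded function $g$ with zero mean on a ball, or on a fixed shell, is the divergence of a field supported there and bounded by $C\|g\|_\infty$ times the diameter.

**Proposition 4.5.** *Let $\mathbf v\in C^1\cap H^2_{loc}(\Omega;\mathbb R^2)$ and $\mathbf f=(\Delta+\kappa^2)\mathbf v$. Assume* (4.4) *and the following conditions, with $\mathcal K$ and all constants independent of $k$.*

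(H1) *Whenever the blow-up at $x$ is defined on $\overline B_3$, it is uniformly within $C\eta(x)$ of some $\mathbf y$ with $(\kappa^2/\Lambda(x)^2,\mathbf y)\in\mathcal K$.*

(H2) *There is a vector field $G$ with $\operatorname{div}G=\mathbf v\wedge\mathbf f$ such that $\mathbf f$ and $G$ vanish outside $\Omega_0$ and*

$$\frac{|\mathbf f|_m}{\Lambda^2}+\frac{|G|}{\Lambda m_1m_2}\le C\eta.$$

*Then, for large $k$, there are real $\tilde{\mathbf v}$ and $V$ such that $\tilde{\mathbf v}-\mathbf v$ and $V$ have compact support in $\Omega$ and*

$$|V|\le C\eta\Lambda^2,\qquad|(\Delta+\kappa^2+V)\tilde{\mathbf v}|\le e^{-k^5}.$$

*Proof.* Choose balls $B^\alpha$ with centers $x_\alpha$ and radii $1/\Lambda(x_\alpha)$ whose triples have bounded overlap. Choose them so that there is a partition of unity $\chi_\alpha$ supported in $\frac14B^\alpha$, with $|\nabla\chi_\alpha|\le C\Lambda$. Let $D(x)=\operatorname{dist}(x,\Omega_0)$ and $D_*=\frac13\operatorname{dist}(\Omega_0,\partial\Omega)$, and put $I=\{\alpha:D(x_\alpha)\le D_*\}$. Estimates on $3B^\alpha$ are stated in the units of the blow-up at $x_\alpha$.

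Starting from $(\mathbf v,0,G)$, we construct triples $(\mathbf v_n,V_n,G_n)$ with

$$\mathbf f_n:=(\Delta+\kappa^2+V_n)\mathbf v_n,\qquad\operatorname{div}G_n=\mathbf v_n\wedge\mathbf f_n=\operatorname{div}(\mathbf v_n\wedge\nabla\mathbf v_n).\tag{4.5}$$

We measure the residual and the deviation by

$$E_n=\frac{|\mathbf f_n|_m}{\Lambda^2}+\frac{|G_n|}{\Lambda m_1m_2},\qquad\Xi_n=|\mathbf v_n-\mathbf v|_m+\frac{|V_n|}{\Lambda^2}+\eta1_{\Omega_0}.$$

Their suprema over $3B^\alpha$ are denoted by $E^\alpha$ and $\Xi^\alpha$. The construction requires $\Xi_n$ to be small, which Step 4 verifies inductively.

*Step 1: Localization.* For two indices whose cutoffs overlap, let $B^{\alpha\beta}=B^{\beta\alpha}$ be one of the two quarter balls. It lies in $B^\alpha\cap B^\beta$. Choose a bounded pair $\mathbf e_{\alpha\beta}=\mathbf e_{\beta\alpha}$ supported there with $\int\mathbf v_n\wedge\mathbf e_{\alpha\beta}=1$. This is possible with a uniform bound because the elements of $\mathcal K$ have $L^2(B_{1/4})$ norms bounded below. Put

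$$g_{\alpha\beta}=G_n\cdot(\chi_\alpha\nabla\chi_\beta-\chi_\beta\nabla\chi_\alpha),\qquad c_{\alpha\beta}=\int g_{\alpha\beta}.$$

Choose $H_{\alpha\beta}=-H_{\beta\alpha}$, supported in the closure of $B^{\alpha\beta}$, with divergence $g_{\alpha\beta}-c_{\alpha\beta}\mathbf v_n\wedge\mathbf e_{\alpha\beta}$. Define

$$\mathbf f^\alpha=\chi_\alpha\mathbf f_n-\sum_\beta c_{\alpha\beta}\mathbf e_{\alpha\beta},\qquad G^\alpha=\chi_\alpha G_n+\sum_\beta H_{\alpha\beta}.$$

These are $O(E^\alpha)$, are supported in $B^\alpha$, and sum to $\mathbf f_n$ and $G_n$. Since $\sum_\beta g_{\alpha\beta}=-G_n\cdot\nabla\chi_\alpha$, we have $\operatorname{div}G^\alpha=\mathbf v_n\wedge\mathbf f^\alpha$. In particular, $\int\mathbf v_n\wedge\mathbf f^\alpha=0$.

*Step 2: Local corrections.* Let $\alpha\in I$. If $3B^\alpha$ meets $\Omega_0$, take $\mathbf y$ from (H1). Otherwise, let $\mathbf y$ be the blow-up of $\mathbf v$ itself, which is an exact solution. In both cases, Lemma 4.4 applies to $\mathbf y$, and $\mathbf v_n-\mathbf y=O(\Xi^\alpha)$.

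A change of $\mathbf f^\alpha$ by $O(\Xi^\alpha E^\alpha)$ enforces the integral condition of that lemma. We obtain $\mathbf h_\alpha,W_\alpha=O(E^\alpha)$, supported in the closure of $2B^\alpha$, with

$$\mathbf r_\alpha:=\mathbf f^\alpha-(\Delta+\kappa^2+V_n)\mathbf h_\alpha-W_\alpha\mathbf v_n=O(\Xi^\alpha E^\alpha).$$

Direct differentiation gives

$$\operatorname{div}\big(G^\alpha-\mathbf v_n\wedge\nabla\mathbf h_\alpha-\mathbf h_\alpha\wedge\nabla\mathbf v_n\big)=\mathbf v_n\wedge\mathbf r_\alpha-\mathbf h_\alpha\wedge\mathbf f_n.$$

The right-hand side therefore has zero mean. It equals $\operatorname{div}\tilde G^\alpha$ for a field $\tilde G^\alpha=O((\Xi^\alpha+E^\alpha)E^\alpha)$ supported in the same ball.

*Step 3: Update.* With all sums taken over $I$, set $\mathbf h=\sum\mathbf h_\alpha$, $W=\sum W_\alpha$, and

$$\mathbf v_{n+1}=\mathbf v_n-\mathbf h,\qquad V_{n+1}=V_n-W,\qquad G_{n+1}=G_n-\sum G^\alpha+\sum\tilde G^\alpha+\mathbf h\wedge\nabla\mathbf h.$$

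Expanding $\mathbf v_{n+1}\wedge\nabla\mathbf v_{n+1}$ shows that (4.5) is preserved. Also,

$$\mathbf f_{n+1}=\mathbf f_n-\sum\mathbf f^\alpha+\sum\mathbf r_\alpha+W\mathbf h.$$

All changes are supported in $\{D\le2D_*\}$. Let a star denote the supremum over the ball of radius $10/k$ around a point. Then

$$E_{n+1}\le C(\Xi_n^*+E_n^*)E_n^*+CE_n^*1_{\{D\ge D_*/2\}},\qquad\Xi_{n+1}\le\Xi_n+CE_n^*.\tag{4.6}$$

*Step 4: Decay.* Put

$$\omega=\eta\exp\big(-2^{kD/20}\big),\qquad b=\exp\big(-2^{kD_*/40-1}\big).$$

For large $k$, we have $(\omega^{**})^2\le4\eta\omega$ everywhere and $\omega^{**}\le b$ on $\{D\ge D_*/2\}$. We claim that, for a large constant $K$ and large $k$,

$$E_n\le K2^{-n}\omega+K^{2n}b\qquad(n\le k^6).$$

Note that $K^{2n}b\le e^{-k^6}$ in this range. The case $n=0$ is (H2). If the claim holds up to $n$, then (4.6) gives

$$\Xi_n^*+E_n^*\le C(K\omega^{**}+K^{2n}b)\le CK\eta.$$

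Thus the next step is defined, and

$$E_{n+1}\le CK^2\eta\,2^{-n}\omega+CK^{2n+1}b.$$

Choosing first $K$ and then $k$ large closes the induction. The iterate with $n=\lfloor k^6\rfloor$ has the required properties. □

## 5 Constructing the Cloak

The cloak has three parts. An outer grating splits the incident wave into eight beams, which makes the field flexible. An inner field consists of beams that miss the protected ball. Proposition 4.5 joins the two fields. In three dimensions, the joining region can also contain an evanescent layer.

### 5.1 Directions and Beams

Fix radii $R_0<R_1<\dots<R_9<R$, and put $\Omega=A(R_3,R_8)$ and $\Omega_0=\overline{A(R_4,R_7)}$. Let $\mu$ be a radial cutoff supported in $A(R_1,R)$ that equals one on $A(R_3,R_9)$. We use the background

$$N=1+q\mu/2,\qquad V_b=qk^2\mu/2,\qquad\kappa=k\sqrt{1+q/2}.$$

Until Section 5.5, we assume that $k$ is large and that $q\le q_0$ for a small constant $q_0$.

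Choose a finite set of unit vectors that is the disjoint union of three sets with the following properties.

- The set $\Theta_{\rm out}$ has eight elements.
- The set $\Theta_{\rm c}$ has at least eight elements, and its convex hull contains $0$ in its interior.
- For each $x$ with $|x|\ge R_3$, at least eight $\theta\in\Theta_{\rm in}$ satisfy $\operatorname{dist}(x,\mathbb R\theta)>(R_2+R_3)/2$.

These properties survive small perturbations. We may therefore impose the following conditions on the union, each of which fails only on a null set.

(G1) The vectors are rationally independent.

(G2) For integers $l_\theta$ with $\sum l_\theta=1$ and $\sum l_\theta^2>1$, we have $|\sum l_\theta\theta|\ne1$.

(G3) For distinct $\theta_0,\dots,\theta_6$, the matrices $(\theta_j-\theta_0)\otimes(\theta_j-\theta_0)$ span the symmetric matrices.

(G4) For distinct $\theta,\theta',\theta_1,\theta_2$, neither $\theta$ nor $\theta+\theta'$ is orthogonal to $\theta_1-\theta_2$.

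For (G2), note that the analytic function $|\sum l_\theta\theta|^2$ has mean $\sum l_\theta^2$ over the product of spheres. After a rotation, $\Theta_{\rm out}$ contains the incident direction.

**Lemma 5.1.** *If at least eight coefficients $c_\theta$ are nonzero, then the real and imaginary parts of $\sum c_\theta e^{i\theta\cdot x}$ form a flexible pair.*

*Proof.* In Lemma 4.3, select seven terms $(1,-i)e^{i\theta_j\cdot x}$, $0\le j\le6$, and one term $(1,i)e^{-i\theta_7\cdot x}$. After a change of basis in $\mathbb C^2$, Lemma 4.2(A) applies with $\delta=i(\theta_0+\theta_7)$ and $\beta_j=i(\theta_j-\theta_0)$. □

Let $\phi_\theta$ solve $|\nabla\phi_\theta|^2=N$ with $\phi_\theta=\theta\cdot x$ for $\theta\cdot x\le-R$. For small $q_0$, the method of characteristics gives a smooth solution on $\overline B_{4R}$, and $\phi_\theta=\theta\cdot x+O(q)$ in every fixed $C^p$ norm. With $T_\phi=2\nabla\phi\cdot\nabla+\Delta\phi$, we have

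$$P_{V_b}(ae^{ik\phi})=e^{ik\phi}\big(k^2(N-|\nabla\phi|^2)a+ikT_\phi a+\Delta a\big).\tag{5.1}$$

A *beam sum* is a function on $B_{R_8}$ of the form $\sum_\theta a_\theta e^{ik\phi_\theta}+\varrho$, where

$$T_{\phi_\theta}a_\theta=0,\qquad\|a_\theta\|_{C^2}\le C,\qquad k|\varrho|+|\nabla\varrho|\le C.$$

### 5.2 The Outer and Inner Fields

**Lemma 5.2.** *There is a real $V_g$ supported in $A(R_8,R_9)$, with $|V_g|\le k$, such that $U^{\rm out}:=U_{V_b+V_g}$ is a beam sum over $\Theta_{\rm out}$ with all $|a_\theta|\ge c$.*

*Proof.* Number the directions $\theta_0,\dots,\theta_7$, starting with the incident one, and write $\phi_j=\phi_{\theta_j}$. For a nonzero radial cutoff $\chi$ supported in $A(R_8,R_9)$ and a small fixed $\varepsilon_1>0$, put

$$V_g=2\varepsilon_1k\chi\sum_{j=1}^7\cos k(\phi_j-\phi_0).$$

Let $l$ range over the vectors in $\mathbb Z^8$ with sum one. Denote the unit vectors by $\mathbf 1_j$, and put $\phi_l=\sum l_j\phi_j$. We use the ansatz $U^a=\sum_{m=0}^{10}\sum_lk^{-m}a_{l,m}e^{ik\phi_l}$. By (5.1), we require $a_{l,0}=0$ for nonunit $l$ and, with $a_{l,-1}=0$,

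$$(N-|\nabla\phi_l|^2)a_{l,m+1}+iT_{\phi_l}a_{l,m}+\varepsilon_1\chi\sum_{j\ge1,\,\pm}a_{l\pm(\mathbf 1_j-\mathbf 1_0),m}+\Delta a_{l,m-1}=0.$$

For nonunit $l$, this determines $a_{l,m+1}$, which is supported in $\operatorname{supp}\chi$. Only finitely many $l$ occur, so (G2) bounds the divisors away from zero for small $q_0$.

For unit $l$, the first term vanishes. We obtain a transport system for the eight amplitudes of order $m$, with known sources. We prescribe the incoming value one for $a_{\mathbf 1_0,0}$ and zero otherwise. Integration along rays and a Neumann series in $\varepsilon_1$ solve these systems with any prescribed finite number of uniformly bounded derivatives. In particular, $a_{\mathbf 1_0,0}=1+O(\varepsilon_1+q)$, and for $j\ge1$,

$$a_{\mathbf 1_j,0}(x)=\frac{i\varepsilon_1}2\Big(\int_0^\infty\chi(x-s\theta_j)\,\mathrm ds+O(\varepsilon_1+q)\Big).$$

These amplitudes are bounded away from zero on $B_{R_8}$. The residual of $U^a$ is $O(k^{-9})$.

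It remains to impose the radiation condition. Let $\psi$ be a cutoff that equals one on $B_{2R}$ and is supported in $B_{3R}$, and put $f=[\Delta,\psi](U^a-u_0)$. Each beam agrees with its incoming value until its ray has met $\overline B_R$. Hence $f$ is a finite sum of terms $k\,b(y)e^{ik\phi(y)}$, supported where $|y|\ge2R$ and $\partial_r\phi\ge1/2$.

For $|x|\le R$, the phase $|x-y|+\phi(y)$ has radial $y$-derivative at least $1/2$ on these supports. Integration by parts gives $\mathcal R_0f=O(k^{-11})$ in $C^1(\overline B_R)$. Thus

$$u_0+\psi(U^a-u_0)-\mathcal R_0f$$

has an outgoing scattered part and a residual $O(k^{-9})$ supported in $B_{3R}$. Proposition 2.2 and (2.1) give $U^{\rm out}-U^a=O(k^{-6})$ in $C^1(B_{R_8})$. □

**Lemma 5.3.** *There is a solution of $P_{V_b}U^{\rm in}=0$ on $B_R$ that is a beam sum over $\Theta_{\rm in}$, has at least eight amplitudes of modulus at least $c$ at each point of $\Omega$, and satisfies*

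$$\|U^{\rm in}\|_{D_o}\le Ce^{-k\Gamma(R_1,\rho)}.$$

*Proof.* For each $\theta\in\Theta_{\rm in}$, solve the transport equations from (5.1) up to order ten. On the plane $\theta\cdot x=-R$, give the higher amplitudes the value zero. Let the leading amplitude there be a cutoff of $\operatorname{dist}(x,\mathbb R\theta)$ that vanishes near $[0,R_2]$ and equals one near $[(R_2+R_3)/2,\infty)$.

For small $q_0$, all amplitudes vanish on $B_{R_2}$, and the required lower bounds hold on $\Omega$. Add the beams and remove their residual on $B_{2R}$ by Proposition 2.2. This gives an exact solution $Z$ on $B_{2R}$ that is a beam sum and satisfies $\|Z\|_{B_{R_2}}=O(k^{-10})$.

Expand $Z=r^{(1-d)/2}\sum_jz_j(r)Y_j$. Then

$$z_j''=Q_jz_j,\qquad Q_j=(\nu_j^2-\tfrac14)/r^2-k^2N.$$

Let $Z^{\rm low}$ contain the modes with $\nu_j^2-\frac14<k^2R_1^2$. For these modes, $-Q_j\asymp k^2$ and $|Q_j'|\le Ck^2$ on $[(R_1+R_2)/2,2R]$. The energy $|z_j'|^2-Q_j|z_j|^2$ therefore varies there by a bounded factor. Hence $\|Z^{\rm low}\|_{B_{2R}}=O(k^{-10})$. By (2.1), $U^{\rm in}=Z-Z^{\rm low}$ is a beam sum with the same amplitudes.

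On $(0,R_1]$, each remaining mode is a multiple of a positive increasing regular solution $z$, and $Q_j\ge k^2(R_1^2/r^2-1)$. The quantity $z'^2-Q_jz^2$ tends to zero as $r\to0$ and has derivative $-Q_j'z^2\ge0$. Thus $z'/z\ge\sqrt{Q_j}$, and

$$|z_j(r)|\le e^{-k\Gamma(R_1,\rho)}|z_j(R_1)|\qquad(r\le\rho).$$

Since $U^{\rm in}$ is bounded on $\partial B_{R_1}$, summation over $j$ proves the claim. □

### 5.3 Joining the Fields

Choose radial cutoffs $\psi_{\rm in}$ and $\psi_{\rm out}$. The first equals one near $\overline B_{R_4}$ and is supported in $B_{R_5}$. The second equals one near $\{r\ge R_7\}$ and is supported in $\{r>R_6\}$. Cutting off the two fields violates flux conservation, and we compensate with additional plane waves.

For a beam sum, the current $\sum|a_\theta|^2\nabla\phi_\theta$ is divergence free on $B_{R_8}$. By the Poincaré lemma, the currents of $U^{\rm in}$ and $U^{\rm out}$ are divergences of antisymmetric matrix fields $\mathsf A_{\rm in}$ and $\mathsf A_{\rm out}$, bounded in $C^2$. Put

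$$H=\mathsf A_{\rm in}\nabla\psi_{\rm in}^2+\mathsf A_{\rm out}\nabla\psi_{\rm out}^2.$$

Let $\psi_{\rm c}$ be a radial cutoff supported in $A(R_4,R_7)$ that equals one wherever both other cutoffs are less than one. For $\theta\in\Theta_{\rm c}$, choose numbers $\lambda_\theta>0$ and vectors $\theta^*$ with $\sum\lambda_\theta\theta=0$ and $\sum\theta\otimes\theta^*=\mathrm{Id}$. For a large constant $K$, define

$$b_\theta=\psi_{\rm c}\sqrt{K\lambda_\theta+(k/\kappa)\,\theta^*\cdot H},\qquad\widehat U=\psi_{\rm in}U^{\rm in}+\sum_{\theta\in\Theta_{\rm c}}b_\theta e^{i\kappa\theta\cdot x}+\psi_{\rm out}U^{\rm out}.$$

Then $\kappa\sum b_\theta^2\theta=kH$.

**Lemma 5.4.** *The pair $\mathbf v=(\operatorname{Re}\widehat U,\operatorname{Im}\widehat U)$ satisfies* (H1) *and* (H2) *with $\Lambda=\kappa$, $m_1=m_2=1$, and $\eta=1/k$.*

*Proof.* We keep the weights in the notation in order to reuse the argument. Up to remainders of size $O(\eta m_i)$ with gradients $O(\eta\Lambda m_i)$, each $v_i$ is locally a sum of boundedly many waves $ae^\Psi$ satisfying

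$$\begin{gathered}|e^\Psi|=m_i,\qquad|a|\le C,\qquad|\nabla a|\le C\eta\Lambda,\qquad|\nabla\Psi|\le C\Lambda,\\|\nabla^2a|+|\nabla^2\Psi|+|\nabla\Psi\cdot\nabla\Psi+\kappa^2|\le C\eta\Lambda^2.\end{gathered}\tag{5.2}$$

Freezing the amplitudes and linearizing the phases changes a blow-up by $O(\eta)$. The result is a sum as in Lemma 5.1, with each direction moved by $O(q)$ on the unit sphere. Its coefficients are bounded. At least eight have modulus at least $c$, because one of the three cutoffs equals one. Compactness and the openness of flexibility give (H1) for small $q_0$.

The fields $U^{\rm in}$ and $U^{\rm out}$ solve $(\Delta+\kappa^2)U=0$ in $\Omega$. Therefore $\mathbf f$ is supported in $A(R_4,R_7)$, and $|\mathbf f|_m\le C\eta\Lambda^2$.

It remains to construct $G$. Up to $O(\eta\Lambda m_1m_2)$, a wave $ae^\Psi$ in $v_1$ and a wave $a'e^{\Psi'}$ in $v_2$ contribute

$$\mathsf a\,e^\Sigma,\qquad\mathsf a=aa'\nabla(\Psi'-\Psi),\qquad\Sigma=\Psi+\Psi',$$

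to the flux $\mathbf v\wedge\nabla\mathbf v$. By (5.2), $\mathsf a\cdot\nabla\Sigma=O(\eta\Lambda^2)$. Unless a beam is paired with its own conjugate, we have $|\nabla\Sigma|\ge c\Lambda$. With $\mathsf p=\overline{\nabla\Sigma}/|\nabla\Sigma|^2$, it follows that

$$\mathsf a\,e^\Sigma=\operatorname{div}\big(e^\Sigma(\mathsf a\otimes\mathsf p-\mathsf p\otimes\mathsf a)\big)+O(\eta\Lambda m_1m_2).$$

The conjugate pairings sum to

$$k\big(\psi_{\rm in}^2\operatorname{div}\mathsf A_{\rm in}+H+\psi_{\rm out}^2\operatorname{div}\mathsf A_{\rm out}\big)=k\operatorname{div}\big(\psi_{\rm in}^2\mathsf A_{\rm in}+\psi_{\rm out}^2\mathsf A_{\rm out}\big).\tag{5.3}$$

Thus $\mathbf v\wedge\nabla\mathbf v=\operatorname{div}\mathsf A+G^0$, where $\mathsf A$ is real and antisymmetric and $G^0=O(\eta\Lambda m_1m_2)$. In particular, $\operatorname{div}G^0=\mathbf v\wedge\mathbf f$.

Finally, take a radial cutoff $\psi$ supported in $\Omega_0$ that equals one on a shell containing $\operatorname{supp}\psi_{\rm c}$. On each of its two transition shells, $\mathbf v$ is the restriction of a solution, on a full ball, of an equation with real coefficients. Its flux through spheres vanishes there, as does that of $\operatorname{div}\mathsf A$. Hence $G^0\cdot\nabla\psi$ has zero mean on each transition shell. Subtracting the two corresponding Bogovskii fields from $\psi G^0$ gives $G$. The bound is preserved because the weights are constant on each of these shells. □

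### 5.4 An Evanescent Layer in Three Dimensions

Let $d=3$ and $k\le\tau\le k^{4/3}$. All constants below are independent of $\tau$. Choose nonzero radial cutoffs $\chi_1,\dots,\chi_5$ supported in $A(R_5,R_6)$, with $\chi_j=1$ near $\operatorname{supp}\chi_{j+1}$. Define

$$s_1=\tau\chi_5,\qquad s_2=\kappa\chi_3+2\tau\chi_5,\qquad m_i=\exp\Big(-\int_r^Rs_i\Big),\qquad\Lambda_i=\sqrt{\kappa^2+s_i^2}.$$

We take $\Lambda=\Lambda_2$ and $\eta=\sqrt\tau/\Lambda$. Then (4.4) holds, $\Lambda_1^2\ge\Lambda^2/8$, and

$$\eta\Lambda^2\le C\tau^{3/2}.\tag{5.4}$$

The two components are given different decay rates so that Lemma 4.2(B) applies.

Let $\ell=\tau^{-1/2}$. Take a partition of unity $\varphi_z(x)=\varphi((x-z)/\ell)$, $z\in\ell\mathbb Z^3$, with a cutoff $\varphi$ supported in $(-1,1)^3$. For each $z\ne0$, we will choose eight unit vectors $e_{zij}\perp z$, where $i\in\{1,2\}$ and $1\le j\le4$. Set

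$$S_i=\sum_{z\ne0}\varphi_z\sum_{j=1}^4\cos\big(\Lambda_i(z)\,e_{zij}\cdot x\big),$$

$$v_1=m_1\big((1-\chi_4)\operatorname{Re}\widehat U+\chi_1S_1\big),\qquad v_2=m_2\big((1-\chi_2)\operatorname{Im}\widehat U+\chi_1S_2\big).$$

**Lemma 5.5.** *The vectors $e_{zij}$ can be chosen so that this pair satisfies* (H1) *and* (H2).

*Proof.* The waves of $\widehat U$ enter $v_i$ only where $m_i$ is locally constant, so they still satisfy (5.2). A new wave has $\Psi=\log m_i\pm\mathrm i\Lambda_i(z)e_{zij}\cdot x$. On its support,

$$\nabla\Psi\cdot\nabla\Psi+\kappa^2=\Lambda_i(x)^2-\Lambda_i(z)^2\pm2\mathrm i\,s_i(x)\Lambda_i(z)\,e_{zij}\cdot x/r=O(\Lambda\tau\ell)=O(\eta\Lambda^2).$$

The other bounds in (5.2) follow from $\nabla a=O(\sqrt\tau)$ and $\nabla^2a,\nabla^2\Psi=O(\tau)$. In particular, $\mathbf f$ has the required size and support. Outside $A(R_5,R_6)$, (H1) follows as before.

*Local models.* Let $x\in A(R_5,R_6)$. Put $\mathbf n=x/r$, $t_i=s_i/\Lambda$, and $\sigma=1-t_2^2$, all evaluated at $x$. These parameters lie in the compact set given by $|\mathbf n|=1$, $0\le2t_1\le t_2\le1$, and $\sigma+t_1^2\ge1/8$.

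Only the eight vertices $z$ of a lattice cube containing $x$ contribute at $x$. Move their $64$ vectors into $\mathbf n^\perp$ by the smallest rotations taking $z/|z|$ to $\mathbf n$. We call the parameters together with these $64$ unit vectors a *configuration*.

Up to $O(\eta)$, the blow-up at $x$ is an exact solution of the form in Lemma 4.3, with rates $t_1,t_2$. Its frequencies are the $64$ tangential vectors, scaled by $\sqrt{\sigma+t_i^2}$, and, if $\sigma\ge1/2$, the vectors $\sqrt\sigma\,\theta$ for $\theta\in\Theta_{\rm c}$. Its coefficients are bounded, and at least one of the following cases occurs.

(i) If $\chi_2=0$, then $\sigma=1$. Each $\theta\in\Theta_{\rm c}$ has a coefficient $c_\theta(1,-i)$ with $|c_\theta|\ge c$.

(ii) If $\chi_1=1$ and $\chi_4=0$, then $t_1=0$ and $\sigma\ge1/2$. Each $\theta\in\Theta_{\rm c}$ has a coefficient $c_\theta(1,-i\lambda)$ with $|c_\theta|\ge c$, where $\lambda\in[0,1]$ is common to all $\theta$ and $\lambda t_2=0$. The eight waves of some vertex have amplitudes at least $1/8$.

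(iii) If $\chi_3=1$, then $t_2\ge2^{-1/2}$, and hence $t_2>t_1$. The eight waves of some vertex have amplitudes at least $1/8$.

Call coefficients *admissible* if they obey the uniform bound, make each term a solution, and have one of these three descriptions. Configurations with admissible coefficients form a compact set that is independent of $k$, $q$, and $\tau$.

*Almost every configuration is flexible.* Fix the parameters, and choose the $64$ unit vectors independently and uniformly in $\mathbf n^\perp$. Almost surely, all frequencies are rationally independent, so Lemma 4.3 applies.

In case (i), use the selection from Lemma 5.1.

In case (ii), select seven terms with exponents $i\sqrt\sigma\theta_j$ and one tangential term of the second component, with exponent $t_2\mathbf n+ie$. Their coefficient vectors determine a basis of $\mathbb C^2$. In the notation of Lemma 4.2(A),

$$\operatorname{Re}(\delta\cdot\delta)=-2\sigma+2\sqrt\sigma\,\theta_0\cdot e,\qquad\operatorname{Re}\,\delta\cdot(\beta_j-\beta_l)=(\sqrt\sigma\,e-\sigma\theta_0)\cdot(\theta_j-\theta_l).$$

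For $j\ne l$, these analytic functions of $e$ have nonzero means by (G4). They are therefore almost surely nonzero, and the lemma applies.

In case (iii), select one term from each of the eight waves of the indicated vertex. We have $\delta\cdot\mathbf n=t_1-t_2\ne0$, and the other hypotheses of Lemma 4.2(B) hold almost surely.

Only finitely many selections are involved. Thus, almost surely, all admissible coefficients give flexible pairs.

*A uniform choice.* Let $\mathcal B$ consist of the configurations for which some admissible coefficients give a pair that is not flexible, or for which two frequencies agree up to sign. This set is closed and has probability zero for each parameter value. By compactness, there is $\delta_0>0$ such that its $\delta_0$-neighborhood has probability less than $1/100$ for all parameter values.

Now choose all $e_{zij}$ independently and uniformly. In each lattice cube that meets $A(R_5,R_6)$, fix a point of this shell. Consider the event that the configuration at this point is within $\delta_0$ of $\mathcal B$. It depends only on the vertices of the cube, so it is mutually independent of all but at most $26$ of the other events. Since $27e/100<1$, the Lovász local lemma [1, Corollary 5.1.2] gives a choice that avoids all these events.

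Within a cube, the configuration varies by $O(k^{-1/3})$. For large $k$, all configurations therefore have distance at least $\delta_0/2$ from $\mathcal B$. Their models lie in a fixed compact set of flexible pairs. This proves (H1), and it also separates distinct frequencies uniformly, up to sign.

*Flux.* The separation allows us to repeat the argument of Lemma 5.4. Each tangential wave occurs in only one component and creates no conjugate pairing. The old conjugate pairings give (5.3) multiplied by $m_1m_2(1-\chi_2)(1-\chi_4)$. This factor is locally constant outside $A(R_5,R_6)$, and the matrix in (5.3) vanishes inside that shell. The product is again the divergence of an antisymmetric matrix field, and (H2) follows. □

### 5.5 Attenuation of the Constructed Cloak

*Proof of parts 4 and 5 of Theorem 3.2.* By Lemma 3.1, it suffices to construct relaxed designs. The set of feasible coefficients $qk^2w$ grows with $q$, and $\min\{q,q_0\}\ge q_0q$. We may therefore assume that $q\le q_0$. Choose $R_1$ so close to $R$ that $\Gamma(R_1,\rho)\ge\Gamma-\varepsilon/2$. Note that $qk\ge C_\varepsilon$ also forces $k$ to be large.

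Apply Proposition 4.5 to the pair from Lemma 5.4. We obtain $\tilde{\mathbf v}$ and $V$ with $|V|\le Ck$. The functions $V$ and $V_g$ have disjoint supports, on which $V_b=qk^2/2$. For large $qk$, the design

$$w=\frac{V_b+V_g+V}{qk^2}$$

is therefore feasible for (R). Define

$$\tilde U=\begin{cases}m_1\operatorname{Re}U^{\rm in}+i\,m_2\operatorname{Im}U^{\rm in}&\text{if }r\le R_3,\\\tilde v_1+i\tilde v_2&\text{if }R_3<r<R_8,\\U^{\rm out}&\text{if }r\ge R_8.\end{cases}$$

The pieces agree near the interfaces. The function $\tilde U-u_0$ is outgoing, and $P_{qk^2w}\tilde U$ is $O(e^{-k^5})$ and supported in $\Omega$. By Lemmas 2.3 and 5.3, the true field $U$ of $w$ satisfies

$$\|U\|_{D_o}\le Cm_1(0)\,e^{-k\Gamma(R_1,\rho)}+Ce^{k^4-k^5}.\tag{5.5}$$

This proves part 4.

For part 5, put $\tau=c_1(qk^2)^{2/3}$ with a small $c_1\in(0,1]$. If $\tau<k$, part 4 with $\varepsilon/2$ in place of $\varepsilon$ already gives the claim. Otherwise, use the pair from Lemma 5.5. By (5.4), $|V|\le C\tau^{3/2}\le qk^2/2$, so $w$ is again feasible. Estimate (5.5) holds with $m_2(0)\le m_1(0)=e^{-c\tau}$, which proves part 5. □

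**Remark 5.6.** *For fixed $k$ and $q$, sum-up rounding on suitably refined grids turns the constructed design into binary designs that converge to it weakly\* [12, Proposition 4.4]. By Lemma 3.1, their objective values converge as well. The attenuation in parts 4 and 5 can thus be approached by the rounding procedure of [12].*

## 6 Conclusion

For a plane wave and a concentric shell, the optimal attenuation passes from $O(qk)$ to order $k$ at contrast of order $1/k$. It is asymptotic to $\Gamma k$ throughout the range $k^{-1}\ll q\ll k^{-1/2}$. In three dimensions, it then grows like $q^{2/3}k^{4/3}$, and no design achieves a higher order.

In the plane at fixed contrast, a factor $\sqrt{\log k}$ separates our bounds. Our designs depend on the wave number and on the incident direction, and we give no bound on the grid size needed to realize them. We have also not treated the Robin truncation used in the computations of [12], where the artificial boundary reflects part of the scattered field back toward the cloak.
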